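# Which Sizes to Stock? A Sampler Design Framework with Order-Optimal Guarantees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A database system can keep several samplers and combine them to estimate an aggregate. Previous work shows how to combine samplers that are given. We ask how much of their benefit remains when they must be computed from a query workload. Measured by total second moment, the best single sampler is within a factor $k$ of the best $k$ samplers, and we know of no better polynomial-time guarantee. We propose SamDesign, a framework that embeds queries and tuples by a convex program and rounds the embedding into samplers. Its approximation ratio is $(2/e+o(1))\,k/\ln k$ if each query selects one sampler, and $(4/e^2+o(1))\,k/\ln^2k$ if each query pools several. Under the Small-Set Expansion Hypothesis, neither ratio can be improved by more than a factor $4+o(1)$, even for COUNT queries. Under the same hypothesis, matching the best selection from $k$ samplers up to a constant takes $\exp(\Theta(k))$ efficiently computed samplers with selection, and $\exp(\Theta(\sqrt k))$ with pooling.

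## 1 INTRODUCTION

A sampler assigns a probability to each tuple of a table. It is accurate for a query when it favors the tuples that contribute to the answer. For example,

```
SELECT COUNT(*) FROM sales WHERE region = 'North'
```

is best served by a sampler concentrated on one region, which is a poor sampler for every other region.

Peng et al. [1] address this with SamComb, which uses a bandit algorithm to divide a budget among $k$ samplers. They show that the ideal weighted average of the individual estimates uses only the query's best sampler. They pick their samplers by hand and leave generating them from past queries to future work.

**Which samplers?** Given a workload, $k$ well-chosen samplers can be $k$ times better than one. We ask how much of this gain an efficient algorithm can find.

**Selection vs Pooling.** The answer depends on how samplers are combined. Under *selection*, the target of SamComb, each query uses one sampler. Under *pooling*, each query draws from a mixture of samplers and weights each tuple by its inverse mixture probability [2]. When $k$ samplers are built, we obtain the following ratios, up to factors $1+o(1)$.

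| Combination | Single-sampler baseline | SamDesign | Conditional hardness |
|---|---|---|---|
| Selection | $k$ | $\dfrac{2k}{e\ln k}$ | $\dfrac{k}{2e\ln k}$ |
| Pooling | $k$ | $\dfrac{4k}{e^2\ln^2k}$ | $\dfrac{k}{e^2\ln^2k}$ |

Our contributions are as follows.

1. We formalize sampler design and give one convex relaxation that serves both ways of combining samplers.
2. We give two rounding methods, with guarantees when $K$ computed samplers compete against $k$ optimal ones.
3. We prove hardness of the same order under the Small-Set Expansion Hypothesis.
4. We prove unconditionally that the largest gap between optimal selection and optimal pooling is $\Theta(k/\ln k)$.

Section 2 defines the problem and Section 3 states the guarantees. Sections 4 and 5 present the two phases of SamDesign, and Section 6 proves hardness. Section 7 discusses related work and Section 8 concludes. Longer proofs are in the appendix.

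## 2 PROBLEM FORMALIZATION

### 2.1 Design

A query $q$ asks for $\mu_q=\sum_x y_q(x)$, where $y_q(x)$ is the contribution of tuple $x$ and is zero if $x$ fails the predicate. A sampler is a positive probability vector $p$ on the tuples. One draw gives the unbiased estimate $y_q(x)/p(x)$, whose second moment is $\sum_x y_q(x)^2/p(x)$.

A *workload* is a finite set of queries with weights $\omega_q\ge0$. It is given as the matrix $c(q,x)=\omega_qy_q(x)^2$.

**DEFINITION 1 (DESIGN).** *A design consists of samplers $p_1,\dots,p_k$ and a probability vector $\alpha(q)$ on $[k]$ for each query. With $W_q=\sum_j\alpha_j(q)p_j$, its cost is*
$$\sum_{q,x}\frac{c(q,x)}{W_q(x)}.$$
*It is a selecting design if every $\alpha(q)$ is concentrated on one sampler.*

Let $\mathrm{SEL}_k$ be the infimum of the cost over selecting designs, and $\mathrm{POOL}_k$ the infimum over all designs.

**EXAMPLE 1.** *A table has $k$ regions of equal size. Each has one COUNT query, of weight $1/(k\mu_q^2)$. The best single sampler is uniform and costs $k$. One sampler per region gives $\mathrm{SEL}_k=1$.*

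### 2.2 Sampler Design Problem

**PROBLEM 1 (SAMPLER DESIGN).** *Given a workload and $K$, compute a design, or a selecting design, with $K$ samplers and minimum cost.*

**Cost vs Variance.** The weighted sum of the sampler qualities of [1], which are variances, equals the cost minus the constant $U=\sum_q\omega_q\mu_q^2$. A ratio $r\ge1$ for variance implies ratio $r$ for cost, so our hardness results also apply to variance. Conversely, ratio $r$ for cost gives ratio $2r$ for variance whenever the optimal variance is at least $U$. We claim no multiplicative variance guarantee when the optimal variance is near zero.

## 3 SAMPLER DESIGN FRAMEWORK

### 3.1 Single-Sampler Baseline

Let $C_x=\sum_qc(q,x)$. The following facts are standard.

**LEMMA 1.** *$\mathrm{SEL}_1=(\sum_x\sqrt{C_x})^2$, and $\mathrm{POOL}_k\le\mathrm{SEL}_k\le\mathrm{SEL}_1\le k\,\mathrm{POOL}_k$.*

PROOF. The formula follows from Cauchy–Schwarz, with $p\propto\sqrt{C_x}$. For the last inequality, any design has $W_q\le k\pi$, where $\pi=\frac1k\sum_jp_j$. The other two inequalities are immediate. □

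### 3.2 Framework

SamDesign has two phases.

1. *Embedding Phase:* compute a base sampler, and a unit vector for every query and every tuple.
2. *Rounding Phase:* tilt the base sampler in $K-1$ random directions, and let each query select or pool the resulting samplers.

**THEOREM 1.** *For all sufficiently large $K$, SamDesign runs in time polynomial in the input size and $K$. It outputs a selecting design and a pooling design, each with $K$ samplers. For every $k\ge1$, their expected costs are at most*
$$(1+o(1))\Big(e+\frac{2k}{e\ln K}\Big)\mathrm{SEL}_k\qquad\text{and}\qquad(1+o(1))\Big(1+\frac{4k}{e^2\ln^2K}\Big)\mathrm{SEL}_k,$$
*respectively. If $k\ge K$, both bounds hold with $\mathrm{POOL}_k$ in place of $\mathrm{SEL}_k$. The $o(1)$ terms depend only on $K$.*

**THEOREM 2.** *Assume the Small-Set Expansion Hypothesis. Fix integers $k,K\ge1$ and reals $t>1$, $\varepsilon>0$. For weighted COUNT workloads, it is NP-hard to distinguish*

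- *YES: $\mathrm{SEL}_k\le4t/k+\varepsilon$;*
- *NO: $\mathrm{SEL}_K\ge K^{-1/(2t-1)}-\varepsilon$ and $\mathrm{POOL}_K\ge K^{-1/\sqrt t}-\varepsilon$.*

For $K\ge8$, take $t=(1+\ln K)/2$ for selection and $t=(\ln^2K)/4$ for pooling. Then, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm that builds $K$ samplers has ratio against $\mathrm{SEL}_k$ below
$$\frac{k}{2e(1+\ln K)}\quad\text{(selection)},\qquad\frac{k}{e^2\ln^2K}\quad\text{(pooling)}.$$

Setting $K=k$ gives the table in Section 1. A constant ratio requires $\ln K=\Omega(k)$ for selection and $\ln K=\Omega(\sqrt k)$ for pooling, and Theorem 1 shows that these orders suffice.

## 4 EMBEDDING PHASE

Fix $L\ge1$. An *embedding* consists of a sampler $\pi$ and unit vectors $u_q,w_x$ whose pairwise inner products are all nonnegative. Put $\rho_{qx}=\langle u_q,w_x\rangle$ and
$$Z_q=\sum_x\pi(x)e^{L\rho_{qx}},\qquad T(q,x)=\frac{Z_q}{\pi(x)\min\{e^{L\rho_{qx}},\,2L^2\}}.$$
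We minimize
$$F_L=\sum_{q,x}c(q,x)\,T(q,x).$$
Apart from the cap $2L^2$, this is the cost when query $q$ samples in proportion to $\pi(x)e^{L\rho_{qx}}$. Note that $Z_q\ge1$.

**Computation.** Tuples with $C_x=0$ can be given negligible probability and ignored. Write $\pi(x)\propto e^{v_x}$. Then
$$F_L=\sum_{q,x,x'}c(q,x)\exp\Big(v_{x'}-v_x+L\rho_{qx'}-\min\{L\rho_{qx},\ln(2L^2)\}\Big).$$
So $\ln F_L$ is convex and $O(L)$-Lipschitz, in the sup norm, as a function of $v$ and the Gram matrix.

Orthogonal vectors attain the value $\mathrm{SEL}_1$. Hence a minimizer has $\pi(x)\ge C_x/(2L^2\,\mathrm{SEL}_1)$, and $v$ can be confined to a box of polynomial width. The ellipsoid method therefore finds an embedding within a factor $1+1/L$ of the minimum $F_L^*$ in polynomial time. As usual, we ignore finite precision in the rounding.

**Theoretical Guarantee.** Every design yields a good embedding.

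**LEMMA 2.** *Let $\kappa=e^2L^2/4$. For every $k$,*
$$F_L^*\le\Big(1+\frac k\kappa\Big)\mathrm{SEL}_k,\qquad F_L^*\le\Big(1+\frac4L\Big)\Big(1+\frac{L^6e^L}k\Big)\frac k\kappa\,\mathrm{POOL}_k.$$

PROOF. We use $1\le\kappa\le2L^2$ and the elementary inequality
$$\ln^2y\le4y/e^2\qquad(y\ge1).\tag{1}$$
Given a design, let $\pi=\frac1k\sum_jp_j$ and $\phi_j=p_j/(k\pi)$. Then $\sum_j\phi_j(x)=1$ and $\sum_x\pi(x)\phi_j(x)=1/k$. It suffices to construct nonnegative vectors of norm at most one, since a private coordinate pads each to unit length.

*Selection.* If $q$ uses sampler $j$, let $u_q$ be the $j$-th basis vector. Define
$$w_x(j)=L^{-1}\ln\max\{1,\kappa\phi_j(x)\}.$$
By (1), $\|w_x\|^2\le4\kappa/(e^2L^2)=1$. Moreover, $e^{L\rho_{qx}}=\max\{1,\kappa\phi_j(x)\}\le2L^2$. Hence $Z_q\le1+\kappa/k$, and
$$T(q,x)\le\frac{1+\kappa/k}{\kappa\,p_j(x)/k}=\frac{1+k/\kappa}{p_j(x)}.$$

*Pooling.* Let $\tau=L^{-3}$ and define
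$$u_q(j)=\sqrt{\alpha_j(q)}\,\mathbf 1\{\alpha_j(q)\ge\tau\},\qquad w_x(j)=\sqrt{\phi_j(x)}\,\mathbf 1\{\phi_j(x)\ge\tau\}.$$
Put $s=\sum_j\alpha_j(q)\phi_j(x)=W_q(x)/(k\pi(x))\le1$. The terms of $s$ with a factor below $\tau$ total at most $2\tau$, so $s\le\rho_{qx}^2+2\tau$. By (1), $\kappa\rho_{qx}^2\le e^{L\rho_{qx}}$. Therefore
$$\kappa s\le(1+4/L)\min\{e^{L\rho_{qx}},2L^2\}.$$

At most $1/\tau$ indices have $\alpha_j(q)\ge\tau$. For each of them, Markov's inequality gives $\pi\{\phi_j\ge\tau\}\le1/(k\tau)$. Thus $\pi\{x:\rho_{qx}>0\}\le L^6/k$, and $Z_q\le1+L^6e^L/k$. Substituting both bounds into $T(q,x)$ proves the claim. □

## 5 ROUNDING PHASE

Both methods keep $p_0=\pi$ and draw independent standard Gaussian vectors $g_1,\dots,g_{K-1}$.

### 5.1 Selection

Set $L=\sqrt{2\ln K}-1$, and build the samplers
$$p_j(x)\propto\pi(x)e^{\langle g_j,w_x\rangle}.$$
Query $q$ selects the first $j$ with $\langle g_j,u_q\rangle\in[L,L+1/L]$. If there is none, it selects $p_0$.

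**LEMMA 3.** *For all $q,x$, $\ \mathbb E[1/W_q(x)]\le(e+o(1))\,T(q,x)$.*

PROOF. Condition on all the projections $\langle g_i,u_q\rangle$, and suppose that $q$ selects $j\ge1$. Then $g_j=Mu_q+\xi$, where $M\in[L,L+1/L]$ and $\xi$ is standard Gaussian in $u_q^\perp$. Since $\|w_{x'}-w_x\|^2\le2$,
$$\mathbb E\frac1{p_j(x)}=\sum_{x'}\frac{\pi(x')}{\pi(x)}\,\mathbb E\,e^{\langle g_j,w_{x'}-w_x\rangle}\le\sum_{x'}\frac{\pi(x')}{\pi(x)}\,e^{M(\rho_{qx'}-\rho_{qx})+1}\le e^{1+1/L}\,T(q,x).$$

A projection lands in the interval with probability $\Omega(e^{-L^2/2}/L)$, and $K=e^{(L+1)^2/2}$. So $q$ selects $p_0$ with probability $\exp(-\Omega(e^L/L))=o(L^{-2})$. In that case $1/W_q(x)=1/\pi(x)\le2L^2\,T(q,x)$. □

### 5.2 Pooling

Pooling supports a much larger $L$, which is the source of the second logarithm. Set $L=\ln K-(\ln K)^{2/3}$, and build the samplers
$$p_j(x)\propto\pi(x)e^{\sqrt L\langle g_j,w_x\rangle}.$$
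Define
$$Y_j(q,x)=e^{\sqrt L\langle g_j,\,u_q+w_x\rangle-L},\qquad H(q,x)=\frac1L+\frac1{K-1}\sum_{j=1}^{K-1}Y_j(q,x).$$
Query $q$ uses $W_q(x)\propto\pi(x)H(q,x)$. This is a mixture of $p_0,\dots,p_{K-1}$, because $\pi(x)Y_j(q,x)$ is a multiple of $p_j(x)$ for fixed $q$. The construction uses the positive random feature identity $\mathbb EY_j=e^{L\rho_{qx}}$ of [3].

**LEMMA 4.** *For all $q,x$, $\ \mathbb E[1/W_q(x)]\le(1+o(1))\,T(q,x)$.*

The proof shows that $H$ is very unlikely to fall noticeably below its capped mean. It is given in Appendix A.

PROOF OF THEOREM 1. Combine Lemma 2 with Lemmas 3 and 4. If $k\ge K$, then $L^6e^L/k=o(1)$ for both choices of $L$, so the second bound of Lemma 2 gives the claim about $\mathrm{POOL}_k$. □

### 5.3 Selection vs Pooling

The rounding also bounds what selection can lose when computation is free.

**COROLLARY 1.** *The supremum of $\mathrm{SEL}_k/\mathrm{POOL}_k$ over all workloads lies between $k/(e\lceil\ln k\rceil)$ and $(2/e+o(1))\,k/\ln k$.*

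PROOF. The upper bound is Theorem 1 with $K=k$.

For the lower bound, take $k$ tuples and let $a=\lceil\ln k\rceil$. Let $Q$ be uniform in $[k]^a$, and let $X$ be a uniformly chosen entry of $Q$. Set $c(q,x)=\Pr(Q=q,X=x)/k$.

With samplers approaching the $k$ point masses, query $q$ can use the law of $X$ given $Q=q$. Thus $\mathrm{POOL}_k\le a/k$.

Now let $J=J(Q)$ be the choice made by a selecting design. Convexity of mutual information in the channel and independence of the $Q_i$ give
$$I(J;X)\le\frac1a\sum_iI(J;Q_i)\le\frac{I(J;Q)}a\le1.$$
By Jensen's and Gibbs' inequalities, the cost is $\mathbb E[1/(kp_J(X))]\ge e^{-I(J;X)}\ge1/e$. □

## 6 HARDNESS

### 6.1 Background

For a regular graph $G$ on $V$, let $G(S,S')$ be the probability that a random directed edge goes from $S$ to $S'$.

**Small-Set Expansion Hypothesis [4, 5].** For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish

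- YES: some $S$ with $|S|=\delta|V|$ has $G(S,S)\ge(1-\eta)\delta$;
- NO: every $S$ with $|S|=\delta|V|$ has $G(S,S)\le\eta\delta$.

Here $\delta|V|$ is an integer, which we may take to be large. We may also assume $\delta\le2\eta$, since otherwise a random set shows that no large graph is a NO instance.

**Gaussian Instances.** By continuity it suffices to treat rational $t$. Put $\rho=t^{-1/2}$. For $\rho$-correlated standard normals $\xi,\xi'$ with distribution function $\Phi$, let
$$\overline\Gamma(a,b)=\Pr[\Phi(\xi)\le a,\ \Phi(\xi')\le b],\qquad\underline\Gamma(a,b)=\Pr[\Phi(\xi)\le a,\ \Phi(\xi')\ge1-b].$$
Both are 1-Lipschitz in each argument.

An *instance* is a nonnegative matrix $P(q,x)$ together with positive probability vectors $\nu$ on queries and $\pi$ on tuples. Its workload is $c(q,x)=P(q,x)\pi(x)$. Write $P[f,g]=\sum_{q,x}P(q,x)f(q)g(x)$. We call the instance *$\varepsilon$-Gaussian* if all $[0,1]$-valued $f,g$ satisfy
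$$\underline\Gamma(\mathbb E_\nu f,\mathbb E_\pi g)-\varepsilon\le P[f,g]\le\overline\Gamma(\mathbb E_\nu f,\mathbb E_\pi g)+\varepsilon.\tag{2}$$

**LEMMA 5.** *Fix $K,t$. As $\varepsilon\to0$, uniformly over $\varepsilon$-Gaussian instances,*
$$\mathrm{SEL}_K\ge K^{-1/(2t-1)}-o(1),\qquad\mathrm{POOL}_K\ge K^{-1/\sqrt t}-o(1).$$

The first bound uses reverse hypercontractivity and the second uses forward hypercontractivity (Appendix B).

### 6.2 Reduction

A query will be a multiset of vertices. The tuples that matter to it contain a neighbor of almost every one of those vertices, hidden among about $t$ times as many.

The parameters are an integer $m$ and small rationals $\theta_0,\gamma,\beta$, with $1/\gamma$ an integer. Let $R$ be the least multiple of $1/\gamma$ for which
$$\theta:=\beta R\delta/m\ge\theta_0.$$
As $\eta\to0$ with the other parameters fixed, $R\to\infty$, $\theta\to\theta_0$ and $R\delta\to\theta_0m/\beta$.

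Call the last $\gamma R$ coordinates of $[R]$ *fresh*. Independently for each coordinate $i$, do the following.

1. If $i$ is fresh, draw $A_i,B_i$ independently and uniformly from $V\times[m]$. Otherwise, draw a random directed edge $(v,v')$ and a uniform $r\in[m]$, and set $A_i=(v,r)$, $B_i=(v',r)$.
2. Independently draw bits $z_i,z_i'$ with means $\beta$ and $t\beta$, such that $\Pr(z_i'=1\mid z_i=1)=1-\gamma$.

Form the multisets
$$Q=\{A_i:z_i=1\},\qquad X=\{B_i:z_i'=1\}.$$
Let $P$ be the law of $(Q,X)$, with marginals $\nu$ and $\pi$. Since $R$ is a constant, this instance can be computed in polynomial time.

**LEMMA 6.** *Given $k,t,\varepsilon$, one can fix $\theta_0,m,\gamma$ so that, for every small $\beta$ and then all small enough $\eta$, a YES graph has a selecting design with $k$ samplers and cost at most $4t/k+\varepsilon$. Its ratios $p_j/\pi$ lie between positive constants independent of $|V|$.*

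PROOF SKETCH. A query chooses its sampler by the first $r$ for which it meets $S\times\{r\}$. A tuple narrows this value down to about $t$ candidates. See Appendix C.

**LEMMA 7.** *Given $t,\theta_0,m,\gamma,\varepsilon$, for small enough $\beta$ and then small enough $\eta$, a NO graph gives an $\varepsilon$-Gaussian instance.*

PROOF SKETCH. A violation of (2) forces a shared influential coordinate, which reveals a small set that retains many edges. See Appendix D.

**LEMMA 8.** *For any fixed $\varepsilon'>0$, the instance can be converted in polynomial time into one whose workload consists of weighted COUNT queries. The parameter in (2) and the cost in Lemma 6 each increase by at most $\varepsilon'$.*

The proof is in Appendix E.

PROOF OF THEOREM 2. Fix $\theta_0,m,\gamma$ by Lemma 6 with error $\varepsilon/2$. Choose $\beta$ and then $\eta$ so that Lemmas 6 and 7 both apply, the latter with an error small enough for Lemma 5. Apply Lemma 8 with a sufficiently small $\varepsilon'$. The YES bound is preserved, and Lemma 5 gives the NO bounds. □

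## 7 RELATED WORK

**Single Sampler.** Chaudhuri et al. [6] optimize one stratified sample for a workload. Beh and Morio [7] characterize the best single density for several expectations under general error criteria. For our cost, any single sampler loses a factor $k$ on Example 1.

**Multiple Samplers.** BlinkDB [8] chooses among column-based stratified samples with a mixed integer program. Bandit allocation [1, 9] and multiple importance sampling [2, 10] take the samplers as given. Designing samplers for selection is a clustering problem under a $\chi^2$-type cost. Approximation results are known for clustering under other information measures [11, 12]. To our knowledge, no earlier work gives an $o(k)$ ratio, or hardness growing with $k$, for Problem 1.

**Techniques.** Gaining a logarithm by Gaussian rounding is familiar from constraint satisfaction over large alphabets [13]. Our reduction follows Raghavendra, Steurer and Tulsiani [4, 5] in its use of symmetrization, subsampling and fresh coordinates. We use unequal subsampling rates to make the correlation small while keeping near-perfect completeness. The first-hit rule in Lemma 6 is a form of min-wise hashing [14].

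## 8 CONCLUSION

We studied how well samplers can be computed from a workload. Under the Small-Set Expansion Hypothesis, the best polynomial-time ratio is $\Theta(k/\ln k)$ for selection and $\Theta(k/\ln^2k)$ for pooling. A factor of four remains between our upper and lower leading constants. The results are worst-case and asymptotic. The hard workloads use arbitrary predicates, so range predicates on a few columns may be easier, and we have not evaluated SamDesign experimentally.

## APPENDIX

### A PROOF OF LEMMA 4

Fix $q,x$, and let $H^-$ be $H(q,x)$ with one of the $Y_j$ deleted. In each term $Y_j(q,x')/H(q,x)$, deleting $Y_j(q,x)$ from the denominator increases the term and makes its numerator and denominator independent. Hence
$$\mathbb E\frac1{W_q(x)}=\sum_{x'}\frac{\pi(x')}{\pi(x)}\,\mathbb E\frac{H(q,x')}{H(q,x)}\le\frac{Z_q+1/L}{\pi(x)}\,\mathbb E\frac1{H^-}.$$
Let $h=\min\{e^{L\rho_{qx}},2L^2\}\ge1$. Since $Z_q\ge1$, it remains to prove $\mathbb E[1/H^-]\le(1+o(1))/h$.

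We have $Y_j(q,x)=e^{\sigma'\xi_j-L}$, where the $\xi_j$ are independent standard normals and $\sigma'^2=2L(1+\rho_{qx})$. Put $\sigma^2=2L+2\ln h\le\sigma'^2$. Then
$$Y_j\ge Y_j':=e^{\sigma\xi_j-L}\,\mathbf 1\{0\le\xi_j\le\sigma+L^{1/7}\}.$$
Completing the square gives
$$\mathbb EY_j'=h\Pr(-\sigma\le\xi_j\le L^{1/7})=(1-o(1))h.$$
Also $Y_j'\le\exp(L+O(L^{9/14}))$. Since $9/14<2/3$,
$$Y_j'/(K-1)\le\exp\big(-(1-o(1))L^{2/3}\big).$$
The sum of the $K-2$ remaining variables $Y_j'/(K-1)$ therefore has mean $(1-o(1))h$ and variance at most $h\exp(-(1-o(1))L^{2/3})$. By Chebyshev's inequality, it falls more than $h/L$ below its mean with probability $o(L^{-3})$. Since $H^-\ge1/L$ and $h\le2L^2$,
$$\mathbb E\frac1{H^-}\le\frac{1+o(1)}h+o(L^{-2})=\frac{1+o(1)}h.\qquad□$$

### B PROOF OF LEMMA 5

For nonnegative $F,F'$, reverse and forward Gaussian hypercontractivity [15, 16] give
$$\|F\|_{1-\rho^2/2}\,\|F'\|_{-1}\le\mathbb E\,F(\xi)F'(\xi')\le\|F\|_{1+\rho}\,\|F'\|_{1+\rho}.$$
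Let $f,g\ge0$, and integrate (2) over their level sets. The integrals of $\underline\Gamma$ and $\overline\Gamma$ are Gaussian expectations of products of monotone rearrangements of $f$ and $g$, which have the same norms as $f$ and $g$. Put $M=\varepsilon^{-1/2}$. Whenever $f\le1$ and $g\le M$, we obtain
$$\|f\|_{1-\rho^2/2}\,\|g\|_{-1}-\sqrt\varepsilon\le P[f,g]\le\|f\|_{1+\rho}\,\|g\|_{1+\rho}+\sqrt\varepsilon,\tag{3}$$
with norms taken under $\nu$ and $\pi$.

Given a design, let $d_j=p_j/\pi$ and $a_j=\mathbb E_\nu\alpha_j$. Then $\mathbb E_\pi d_j=1$ and $\sum_ja_j=1$. The cost is $\sum_{q,x}P/\Delta$, where $\Delta(q,x)=\sum_j\alpha_j(q)d_j(x)$.

**Selection.** Each $\alpha_j$ is an indicator. Apply (3) with $f=\alpha_j$ and $g=1/(d_j+1/M)$, and sum over $j$. The cost is at least
$$\frac{\sum_ja_j^{2t/(2t-1)}}{1+1/M}-K\sqrt\varepsilon.$$
By convexity, the numerator is at least $K^{-1/(2t-1)}$.

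**Pooling.** Restrict all sums to the tuples with $\max_jd_j\le M$. These tuples have $\pi$-mass at least $1-K/M$, so their $P$-mass is at least $1-o(1)$ by (2).

Let $s=1/(1+\rho)$. Since $\Delta^s\le\sum_j\alpha_j^sd_j^s$, inequality (3) and concavity give
$$\sum P\Delta^s\le\sum_ja_j^s+K\sqrt\varepsilon\le K^{1-s}+o(1).$$
Hölder's inequality gives
$$\sum P\le\Big(\sum P\Delta^s\Big)^{1/(1+s)}\Big(\sum P/\Delta\Big)^{s/(1+s)}.$$
So the cost is at least $K^{-(1-s)/s}-o(1)=K^{-\rho}-o(1)$. □

### C PROOF OF LEMMA 6

Let $S$ be the YES set, and put $S_r=S\times\{r\}$. Let $r(Q)$ be the least $r$ such that $Q$ meets $S_r$. Each coordinate puts an element of $S_r$ into $Q$ with probability $\theta/R$. With $h=\exp(-\theta(1-1/R)/2)$, a union bound gives
$$\Pr(r(Q)=r)\le\theta\big(1-(r-1)\theta/R\big)^{R-1}\le\theta h^{2(r-1)}.\tag{4}$$

Let $N_r(x)$ count the elements of $x$ in $S_r$, so that $\mathbb EN_r(X)=t\theta$. For a small $\varepsilon_0>0$, define
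$$D_j(x)=\varepsilon_0+\sum_{r\equiv j\ (\mathrm{mod}\ k)}h^{r-1}N_r(x),\qquad p_j=\frac{\pi D_j}{\mathbb E_\pi D_j}.$$
Then $\varepsilon_0\le D_j\le\varepsilon_0+R$, which bounds $p_j/\pi$. Also $\mathbb E_\pi D_j\le\varepsilon_0+t\theta/(1-h^k)$. Query $Q$ selects $j\equiv r(Q)$, or any sampler if $r(Q)$ is undefined.

Call the outcome *bad* if $r(Q)$ is undefined or $N_{r(Q)}(X)=0$. The first event has probability at most $e^{-\theta m}$. If it does not occur, choose $i$ uniformly among the coordinates with $z_i=1$ and $A_i\in S_{r(Q)}$. There are three ways for this coordinate to fail to contribute to $N_{r(Q)}(X)$.

- It is fresh. By exchangeability of the pairs $(A_i,z_i)$, this has probability $\gamma$.
- It has $z_i'=0$, which has probability $\gamma$.
- It is not fresh and its edge leaves $S$. Its vertex is uniform in $S$, so this has probability at most $\eta$.

Outside the bad event, the selected sampler has $D_j(X)\ge h^{r(Q)-1}$. The cost is $\mathbb E[\pi(X)/W_Q(X)]$, so by (4) it is at most
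$$\Big(\varepsilon_0+\frac{t\theta}{1-h^k}\Big)\Big(\frac\theta{1-h}+\frac{e^{-\theta m}+2\gamma+\eta}{\varepsilon_0}\Big).$$
As $R\to\infty$ and $\theta\to0$, we have $\theta/(1-h)\to2$ and $\theta/(1-h^k)\to2/k$. Choose $\varepsilon_0$ and $\theta_0$ small, then $m$ large and $\gamma$ small. For all small enough $\eta$, the cost is at most $4t/k+\varepsilon$. □

### D PROOF OF LEMMA 7

**Invariance.** For small $\beta$, the pair $(z_i,z_i')$ has full support, and its correlation is
$$\rho_0=\frac{1-\gamma-t\beta}{\sqrt{t(1-\beta)(1-t\beta)}}\in[0,\rho].$$
We use the following result of Mossel [17, Theorem 1.14 and Proposition 1.15]. For this law and any $\varepsilon_1>0$, there is $\tau>0$, independent of $R$, with the following property. If $f,g:\{0,1\}^R\to[0,1]$ satisfy $\min\{\mathrm{Inf}_if,\mathrm{Inf}_ig\}\le\tau$ for every $i$, then
$$\underline\Gamma(\mathbb Ef,\mathbb Eg)-\varepsilon_1\le\mathbb E f(z)g(z')\le\overline\Gamma(\mathbb Ef,\mathbb Eg)+\varepsilon_1.\tag{5}$$
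Here $\mathrm{Inf}_i$ is the expected variance over coordinate $i$ given the other coordinates.

We apply this after smoothing each function by resampling every coordinate with a small probability $\sigma$. Smoothing preserves means. In the two biased Fourier bases, $\mathbb Ef(z)g(z')=\sum_{J\subseteq[R]}\rho_0^{|J|}\hat f(J)\hat g(J)$. So smoothing changes this expectation by at most $\max_d2d\sigma\rho^d\le2\sigma/(1-\rho)$. A smoothed function has total influence at most $\max_dd(1-\sigma)^{2d}\le1/\sigma$.

Define the *list* of a function to be the set of coordinates whose influence after smoothing exceeds $\tau$. Lists have size at most $D=1/(\sigma\tau)$. For suitable $\varepsilon_1$ and $\sigma$, two functions with disjoint lists satisfy (5) with error $\varepsilon/3$.

**Means.** Now fix $f,g$ as in (2). Let $f_A(z)=f(Q)$ and $g_B(z')=g(X)$. The value $f(Q)$ depends only on the variables that equal $A_i$ if $z_i=1$ and a blank otherwise. Each has maximal correlation $\sqrt\beta$ with $A_i$. Maximal correlation of independent pairs is the largest of the individual values [18], so $\mathrm{Var}_A(\mathbb E_zf_A)\le\beta$. Likewise, $\mathrm{Var}_B(\mathbb E_{z'}g_B)\le t\beta$.

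Choose $\beta$ with $\sqrt\beta+\sqrt{t\beta}\le\varepsilon/3$. This fixes $D$. Since both $\Gamma$ functions are Lipschitz, averaging (5) over $(A,B)$ proves (2), provided that the lists of $f_A$ and $g_B$ meet with probability at most $\varepsilon/3$.

**Small sets.** Let $S,S'\subseteq V$ have density at most $M\delta$. Split their union into at most $6M+1$ pieces of size at most $\delta|V|/2$. Any two pieces lie in a common set of size $\delta|V|$. In a NO graph, therefore,
$$G(S,S')\le(6M+1)^2\eta\delta.\tag{6}$$

**Lists rarely meet.** Fix $i$, and condition on $(A_l,B_l)$ for all non-fresh $l\ne i$. Let $F(a)$ be the conditional probability that $i$ is in the list of $f_A$, given $A_i=a$. Define $F'(b)$ likewise for $g_B$. The fresh coordinates of $A$ and $B$ are independent, so $i$ is in both lists with conditional probability $\mathbb E\,F(A_i)F'(B_i)$.

Because $Q$ is a multiset, permuting $A$ permutes the list of $f_A$. Coordinate $i$ and the fresh coordinates of $A$ are exchangeable, and the same holds for $B$. Hence
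$$\mathbb EF,\ \mathbb EF'\le\lambda:=D/(\gamma R).$$
If $i$ is fresh, the probability is at most $\lambda^2$.

Otherwise, fix $\zeta>0$. By Markov's inequality, the sets $\{F>\zeta\}$ and $\{F'>\zeta\}$ project to subsets of $V$ of density at most $m\lambda/\zeta$. For small $\beta$ we have $R\delta\ge1$, so this density is at most $M\delta$ with $M=mD/(\gamma\zeta)$. By (6),
$$\mathbb E\,F(A_i)F'(B_i)\le2\zeta\lambda+(6M+1)^2\eta\delta.$$

Summing over $i$, the lists meet with probability at most
$$\frac{D^2}{\gamma R}+\frac{2\zeta D}\gamma+(6M+1)^2\eta R\delta.$$
Choose $\zeta$ so that the middle term is at most $\varepsilon/6$. As $\eta\to0$, $R\to\infty$ and $R\delta$ stays bounded, so the other two terms tend to zero. □

### E PROOF OF LEMMA 8

Let $n$ be the number of tuples, and let $\Lambda=\max P(q,x)/(\nu(q)\pi(x))$. Both are polynomially bounded in $|V|$, as is $1/\min\pi$. Take a prime $N>1/\min\pi$.

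The new tuples are $b\in\mathbb F_N$, with $\pi'$ uniform. Assign an old tuple $x(b)$ to each, so that $x$ is used $\lfloor N\pi(x)\rfloor$ or $\lceil N\pi(x)\rceil$ times. The new queries are $(q,a_1,a_2)$ with $a_1,a_2\in\mathbb F_N$, and $\nu'=\nu(q)/N^2$. Such a query selects $b$ when
$$(a_1b+a_2)\bmod N<\frac{N\,P(q,x(b))}{\Lambda\,\nu(q)\,\pi(x(b))}.$$
Set $P'=\Lambda\nu'\pi'$ on selected pairs and $P'=0$ elsewhere. Each row of $P'\pi'$ is constant on its support, so this is a weighted COUNT workload.

For fixed $q$ and uniform $(a_1,a_2)$, the selection events are pairwise independent. Each has probability within $1/N$ of $P/(\Lambda\nu\pi)$. So for any $[0,1]$-valued $g$, the variable $\frac1N\sum_bg(b)\mathbf 1\{b\text{ selected}\}$ has standard deviation at most $N^{-1/2}$.

Let $f,g$ be $[0,1]$-valued, and let $\bar f,\bar g$ be their averages over the copies of each old query and tuple. It follows that
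$$|P'[f,g]-P[\bar f,\bar g]|\le\Lambda\Big(N^{-1/2}+\frac{n+1}N\Big).$$
Also $\mathbb E_{\nu'}f=\mathbb E_\nu\bar f$ and $|\mathbb E_{\pi'}g-\mathbb E_\pi\bar g|\le n/N$. A polynomially large $N$ makes these errors smaller than any prescribed constant, which preserves (2).

Finally, lift the design of Lemma 6 by taking $p_j'(b)\propto D_j(x(b))$ and keeping each query's choice. The functions $D_j$ and $1/D_j$ are bounded by constants. The same estimates therefore show that the normalizers and the cost change by arbitrarily little. □
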